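# Roy's Largest Root Test for Complex Non-central F-matrices: A Short Proof of the C.D.F. Formula for Rank-One Non-centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $m\times m$ complex non-central $F$-matrix formed from $p\ge m$ signal-bearing samples and $n\ge m$ noise-only samples, with a non-centrality parameter of rank at most one. Dharmawansa, Atapattu, Evans, and Debbah expressed the cumulative distribution function (c.d.f.) of its leading eigenvalue as a determinant of size $n-m+1$. We give a short proof of their formula, including its constant, under the same hypotheses. The proof evaluates one $n\times n$ determinant in two polynomial bases. Shifted powers give the c.d.f., and Jacobi polynomials give the formula. The only result taken from random matrix theory is the central matrix beta distribution. No zonal polynomials, contour integrals, Selberg integral, or hypergeometric transformations are needed.

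## I. Introduction

A receiver that looks for a signal in Gaussian noise of unknown covariance can whiten its observations with a second, noise-only sample. Roy's test then compares the leading eigenvalue of the whitened sample covariance matrix with a threshold [1]. For a non-random signal arriving along one direction, this matrix is a non-central $F$-matrix with rank-one non-centrality. The power of the test is therefore determined by the c.d.f. of the leading eigenvalue of such a matrix.

James [2] found the joint eigenvalue density in terms of a hypergeometric function of two matrix arguments. Small-noise approximations to the leading eigenvalue appear in [1], [3]. In the complex rank-one case, an exact c.d.f. with a determinant of size $m$ is derived in [4] from Khatri's representation [5] of that hypergeometric function. Dharmawansa, Atapattu, Evans, and Debbah [6, Theorem 3] obtained, for $n,p\ge m$, a formula whose determinant has size only $n-m+1$. That formula is the subject of this paper.

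The proof in [6], the only one known to us, follows a method used earlier in [7], [8]. It has three stages.

1. James's density is reduced, by a contour integral method, to a sum of $m$ scalar confluent hypergeometric terms.
2. One eigenvalue is singled out, and the others are integrated with a formula from [9]. This involves Selberg's constant and a $0/0$ limit of determinants.
3. The last integration gives a sum of hypergeometric functions, with an apparent pole of order $m-1$ at zero non-centrality. A second contour integral, Euler's transformation, and a residue computation remove the pole.

Here the first stage is replaced by two uses of an elementary moment formula on the unit sphere. The second is replaced by a triangular change of basis, with no eigenvalue singled out. The third reduces to a beta integral and Leibniz's rule, because the pole never appears. Constants are ignored until the end, when the total probability determines their product.

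The tools are classical. Averaging the Gaussian likelihood ratio over rotations is James's method [2], which we carry out by hand in rank one. Writing a rank-one eigenvalue density as a determinant through one-row Schur polynomials follows Wang's treatment of the spiked Wishart model [10, Sec. 2.1]. Enlarging a determinant to absorb a polynomial factor of the weight is the idea behind Christoffel's formula [11, Sec. 2.5] and the formulas for averages of characteristic polynomials [12], [13]. It is applied to general polynomial ensembles in [14]. Our contribution is to apply this enlargement directly to the non-central ensemble, where it yields the entries of the formula in [6] with no re-summation.

Section II recalls the detection problem. Section III lists the standard facts we use and states the joint density and the c.d.f. Section IV concludes, and the two appendices contain the proofs.

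*Notation:* Throughout, $n,p\ge m\ge1$ are integers, and
$$\alpha=n-m,\qquad \beta=p-m,\qquad N=n+p=\alpha+\beta+2m.$$
We write $A\doteq B$ if $A=cB$ for a non-zero constant $c$ that depends only on $m,n,p$. The conjugate transpose is $(\cdot)^H$, the first coordinate vector is $\boldsymbol e_1$, and $(a)_k=a(a+1)\cdots(a+k-1)$. For a vector $\boldsymbol y$, we put $\Delta(\boldsymbol y)=\prod_{i<j}(y_j-y_i)$. We let $h_k(\boldsymbol y)$ be the sum of all monomials of degree $k$ in its entries, so that $\sum_k h_k(\boldsymbol y)s^k=\prod_i(1-sy_i)^{-1}$. Empty products, empty determinants, and $0^0$ equal $1$.

## II. Detection Problem Formulation

The receiver observes
$$\boldsymbol x_i=\boldsymbol a s_i+\boldsymbol n_i\in\mathbb C^m,\qquad i=1,\dots,p,$$
together with noise-only samples $\boldsymbol n'_1,\dots,\boldsymbol n'_n$. The vector $\boldsymbol a$ and the scalars $s_i$ are non-random. The noise vectors are independent, centered, circular complex Gaussian, with an unknown positive definite covariance $\boldsymbol\Sigma$. Put
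$$\boldsymbol R=\sum_{i=1}^p\boldsymbol x_i\boldsymbol x_i^H,\qquad \boldsymbol S=\sum_{i=1}^n\boldsymbol n'_i(\boldsymbol n'_i)^H,\qquad \omega=\boldsymbol a^H\boldsymbol\Sigma^{-1}\boldsymbol a\sum_{i=1}^p|s_i|^2 .$$
The hypotheses are $\mathcal H_0:\omega=0$ and $\mathcal H_1:\omega>0$.

Roy's test declares a signal when the leading eigenvalue $\lambda_{\max}$ of $\boldsymbol F=\boldsymbol S^{-1/2}\boldsymbol R\boldsymbol S^{-1/2}$ exceeds a threshold $t$. If $F^{(\alpha)}_{\lambda_{\max}}(t;\omega)$ denotes its c.d.f., the false alarm and detection probabilities are
$$P_F=1-F^{(\alpha)}_{\lambda_{\max}}(t;0),\qquad P_D=1-F^{(\alpha)}_{\lambda_{\max}}(t;\omega).$$

## III. C.D.F. of the Maximum Eigenvalue

### A. Preliminaries

**Definition 1.** Suppose that $\boldsymbol X\in\mathbb C^{m\times p}$ has mean $\boldsymbol M$ and independent circular complex Gaussian columns with positive definite covariance $\boldsymbol\Sigma$. The law of $\boldsymbol X\boldsymbol X^H$ is the Wishart distribution $\mathcal{CW}_m(p,\boldsymbol\Sigma,\boldsymbol\Theta)$, where $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}\boldsymbol M\boldsymbol M^H$. We omit $\boldsymbol\Theta$ when it is zero.

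The following classical result concerns central matrices only. See [2], [15], and [16, Sec. 3.3] for the real analogue.

**Theorem 1 (central matrix beta distribution).** Let $\boldsymbol R\sim\mathcal{CW}_m(p,\boldsymbol I_m)$ and $\boldsymbol S\sim\mathcal{CW}_m(n,\boldsymbol I_m)$ be independent, with $n,p\ge m$. Then $\boldsymbol W=\boldsymbol R+\boldsymbol S$ and $\boldsymbol B=\boldsymbol W^{-1/2}\boldsymbol R\boldsymbol W^{-1/2}$ are independent, and the law of $\boldsymbol B$ is invariant under unitary conjugation. The unordered eigenvalues of $\boldsymbol B$ have a density on $(0,1)^m$ proportional to
$$\Delta^2(\boldsymbol y)\prod_{i=1}^m y_i^\beta(1-y_i)^\alpha .$$

We also use Andréief's identity [13, Lemma 2.1]. For continuous functions $\phi_j,\psi_j$ on $[0,1]$, $j=1,\dots,m$, it states that
$$\int_{[0,1]^m}\det[\phi_j(y_i)]\det[\psi_j(y_i)]\,\mathrm d\boldsymbol y=m!\,\det\left[\int_0^1\phi_i(y)\psi_j(y)\,\mathrm dy\right].\tag{1}$$

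**Definition 2.** Let $P^{(a,b)}_\ell$ be the Jacobi polynomial of degree $\ell$, normalized by $P^{(a,b)}_\ell(1)=\binom{\ell+a}{\ell}$, with $P_\ell^{(a,b)}=0$ for $\ell<0$. We put $Q_\ell(y)=P_\ell^{(0,\beta)}(2y-1)$.

The differentiation formula and Rodrigues' formula [11, Eqs. (4.21.7), (4.3.1)] read
$$Q_\ell^{(j)}(y)=(\ell+\beta+1)_j\,P_{\ell-j}^{(j,\beta+j)}(2y-1),\tag{2}$$
$$y^\beta Q_\ell(y)=\frac{(-1)^\ell}{\ell!}\frac{\mathrm d^\ell}{\mathrm dy^\ell}\left[y^{\ell+\beta}(1-y)^\ell\right].$$
Multiply the latter by $y^r$, where $r\ge0$ is an integer, and integrate by parts $\ell$ times. The boundary terms vanish, leaving $\binom r\ell\int_0^1y^{\beta+r}(1-y)^\ell\,\mathrm dy$. Hence
$$\int_0^1y^{\beta+r}Q_\ell(y)\,\mathrm dy=\begin{cases}0,&r<\ell,\\[1mm] \dfrac{r!\,(\beta+r)!}{(r-\ell)!\,(\beta+r+\ell+1)!},&r\ge\ell.\end{cases}\tag{3}$$

### B. C.D.F. of the Leading Eigenvalue

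We first record the joint density in a convenient form. It is a rank-one version of the density in [2], [5], but we prove it from Theorem 1. Apart from the factor $e^{-\omega}$, the signal changes only one column of one Vandermonde determinant.

**Proposition 1.** Let $\boldsymbol R\sim\mathcal{CW}_m(p,\boldsymbol\Sigma,\boldsymbol\Theta)$ and $\boldsymbol S\sim\mathcal{CW}_m(n,\boldsymbol\Sigma)$ be independent, with $n,p\ge m$, $\operatorname{rank}\boldsymbol\Theta\le1$, and $\omega=\operatorname{tr}\boldsymbol\Theta$. Let $\lambda_1,\dots,\lambda_m$ be the unordered eigenvalues of $\boldsymbol F=\boldsymbol S^{-1/2}\boldsymbol R\boldsymbol S^{-1/2}$. Then the variables $y_i=\lambda_i/(1+\lambda_i)$ have the joint density
$$g(\boldsymbol y)\doteq e^{-\omega}\det\left[1\;\;y_i\;\cdots\;y_i^{m-2}\;\;f_\omega(y_i)\right]_{i=1,\dots,m}\,\Delta(\boldsymbol y)\prod_{i=1}^my_i^\beta(1-y_i)^\alpha\tag{4}$$
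on $(0,1)^m$, where $f_\omega$ is the entire function
$$f_\omega(y)=\sum_{k=0}^\infty\frac{(N+k-1)!}{(m+k-1)!\,(p+k-1)!}\,\omega^ky^{m+k-1}.\tag{5}$$
For $m=1$, the determinant in (4) is $f_\omega(y_1)$.

*Proof:* See Appendix A.

The main result of [6] is the following.

**Theorem 2 ([6, Theorem 3]).** Let $\boldsymbol R\sim\mathcal{CW}_m(p,\boldsymbol\Sigma,\boldsymbol\Theta)$ and $\boldsymbol S\sim\mathcal{CW}_m(n,\boldsymbol\Sigma)$ be independent, with $n,p\ge m$, $\operatorname{rank}\boldsymbol\Theta\le1$, and $\omega=\operatorname{tr}\boldsymbol\Theta\ge0$. For every $t>0$, the leading eigenvalue of $\boldsymbol F=\boldsymbol S^{-1/2}\boldsymbol R\boldsymbol S^{-1/2}$ satisfies
$$F^{(\alpha)}_{\lambda_{\max}}(t;\omega)=\mathcal K(\alpha,\beta,m)\,e^{-\frac{\omega}{1+t}}\left(\frac t{1+t}\right)^{m(\alpha+\beta+m)}\det\left[\Phi_i^{(\alpha)}(t,\omega)\;\;\;\Psi_{i,j}(t)\right]_{\substack{i=1,\dots,\alpha+1\\ j=2,\dots,\alpha+1}},\tag{6}$$
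where the first column of the determinant is
$$\Phi_i^{(\alpha)}(t,\omega)=\sum_{k=0}^{\alpha+1-i}\binom{\alpha+1-i}{k}\frac{(N+i-2)!}{(N+i-2-k)!}\left(\frac{\omega t}{1+t}\right)^{\alpha-k},$$
the other columns are
$$\Psi_{i,j}(t)=(\beta+m+i-1)_{j-2}\,P_{m+i-j}^{(j-2,\,\beta+j-2)}\!\left(\frac2t+1\right),$$
and
$$\mathcal K(\alpha,\beta,m)=\prod_{j=0}^{\alpha-1}\frac{(\beta+2m+j-1)!}{(\beta+2m+2j)!}.$$

*Proof:* See Appendix B.

**Remark 1.** The proof explains the size of the determinant. On the polynomials of degree less than $n$, it uses $n$ linear functionals: $m-1$ moments, one integral that carries the signal, and $\alpha$ derivatives at a point. Shifted powers eliminate the derivatives and leave a determinant of size $m$, which gives the c.d.f. Jacobi polynomials eliminate the moments and leave the determinant of size $\alpha+1$ in (6).

## IV. Conclusion

We have reproved the c.d.f. formula of [6] for complex $F$-matrices with $n,p\ge m$ and non-centrality of rank at most one. The argument starts from the central matrix beta distribution and uses Gaussian moments, elementary determinant identities, and basic properties of Jacobi polynomials. It covers $\omega=0$, $n=m$, and $m=1$ together with the general case.

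## Appendix A: Proof of Proposition 1

Let $\boldsymbol v$ be uniform on the unit sphere of $\mathbb C^\nu$, and let $\boldsymbol A$ be a $\nu\times\nu$ Hermitian matrix with eigenvalues $a_1,\dots,a_\nu$. Then
$$\mathbb E\{(\boldsymbol v^H\boldsymbol A\boldsymbol v)^k\}=\frac{k!}{(\nu)_k}\,h_k(a_1,\dots,a_\nu).\tag{7}$$
Indeed, a standard complex Gaussian vector factors as $\boldsymbol\gamma=\|\boldsymbol\gamma\|\boldsymbol v$, with independent factors and $\mathbb E\|\boldsymbol\gamma\|^{2k}=(\nu)_k$. Thus $(\nu)_k$ times the left side is $\mathbb E\{(\sum_ia_i|\gamma_i|^2)^k\}$. By the multinomial theorem and $\mathbb E|\gamma_i|^{2j}=j!$, this equals $k!\,h_k(a_1,\dots,a_\nu)$.

Write $\boldsymbol R=\boldsymbol X\boldsymbol X^H$, and form $\boldsymbol W$ and $\boldsymbol B$ as in Theorem 1. The $y_i$ are the roots of $\det[\boldsymbol R-y\boldsymbol W]=0$, that is, the eigenvalues of $\boldsymbol B$. They are unchanged by $(\boldsymbol X,\boldsymbol S)\mapsto(\boldsymbol G\boldsymbol X\boldsymbol V,\boldsymbol G\boldsymbol S\boldsymbol G^H)$ for invertible $\boldsymbol G$ and unitary $\boldsymbol V$. By the singular value decomposition of $\boldsymbol\Sigma^{-1/2}\boldsymbol M$, we may therefore take $\boldsymbol\Sigma=\boldsymbol I_m$ and $\boldsymbol M=\sqrt\omega\,\boldsymbol e_1\boldsymbol v^H$, with any unit vector $\boldsymbol v\in\mathbb C^p$.

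Let $\mathbb E_0$ denote expectation when $\boldsymbol M=\boldsymbol 0$. Dividing the two Gaussian densities of $\boldsymbol X$ gives, for every symmetric Borel set $E\subset(0,1)^m$,
$$\Pr\{\boldsymbol y\in E\}=e^{-\omega}\,\mathbb E_0\left\{\mathbf 1_E(\boldsymbol y)\,e^{\sqrt\omega\,\zeta}e^{\sqrt\omega\,\bar\zeta}\right\},\qquad\zeta=\boldsymbol e_1^H\boldsymbol X\boldsymbol v .$$
The left side does not depend on $\boldsymbol v$, so we average over a uniform $\boldsymbol v$. For fixed $\boldsymbol X$, expand both exponentials. Phase invariance removes the terms $\zeta^j\bar\zeta^k$ with $j\ne k$. The matrix $\boldsymbol X^H\boldsymbol e_1\boldsymbol e_1^H\boldsymbol X$ has eigenvalues $R_{11},0,\dots,0$, so by (7) the average of $|\zeta|^{2k}$ is $k!\,R_{11}^k/(p)_k$. The surviving terms are non-negative, and hence
$$\Pr\{\boldsymbol y\in E\}=e^{-\omega}\sum_{k=0}^\infty\frac{\omega^k}{k!\,(p)_k}\,\mathbb E_0\left\{\mathbf 1_E(\boldsymbol y)R_{11}^k\right\}.\tag{8}$$

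Next, $R_{11}=W_{11}\,\boldsymbol w^H\boldsymbol B\boldsymbol w$ for the unit vector $\boldsymbol w=\boldsymbol W^{1/2}\boldsymbol e_1/\sqrt{W_{11}}$. Under $\mathbb E_0$, Theorem 1 lets us write $\boldsymbol B=\boldsymbol U\operatorname{diag}(\boldsymbol y)\boldsymbol U^H$, where $\boldsymbol U$ is Haar unitary and $\boldsymbol U,\boldsymbol y,\boldsymbol W$ are independent. Then $\boldsymbol U^H\boldsymbol w$ is uniform on the sphere of $\mathbb C^m$ and independent of $(\boldsymbol y,\boldsymbol W)$. Also, $W_{11}$ is the squared norm of a standard Gaussian vector in $\mathbb C^N$. A second use of (7) gives
$$\mathbb E_0\{R_{11}^k\mid\boldsymbol y\}=(N)_k\,\frac{k!}{(m)_k}\,h_k(\boldsymbol y).$$
With (8) and the central density in Theorem 1, this yields
$$g(\boldsymbol y)\doteq e^{-\omega}\left(\sum_{k=0}^\infty\frac{(N)_k}{(m)_k(p)_k}\,\omega^kh_k(\boldsymbol y)\right)\Delta^2(\boldsymbol y)\prod_{i=1}^my_i^\beta(1-y_i)^\alpha.\tag{9}$$

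Finally, we use the classical identity
$$h_k(\boldsymbol y)\Delta(\boldsymbol y)=\det\left[1\;\;y_i\;\cdots\;y_i^{m-2}\;\;y_i^{m+k-1}\right]_{i=1,\dots,m}.\tag{10}$$
To verify it, multiply the right side by $s^k$, with $|s|<1$, and sum over $k$. The last column becomes $y_i^{m-1}/(1-sy_i)$. Multiplying row $i$ by $1-sy_i$, for each $i$, produces the Vandermonde matrix times a unit triangular matrix. The sum is therefore $\Delta(\boldsymbol y)\prod_i(1-sy_i)^{-1}$, which proves (10).

The coefficients $(N)_k/[(m)_k(p)_k]$ in (9) are those of (5) multiplied by $(m-1)!\,(p-1)!/(N-1)!$. Substituting (10) into (9) and summing in the last column gives (4). ∎

## Appendix B: Proof of Theorem 2

Put $\tau=t/(1+t)$, $z=1/\tau$, and $u=\omega\tau$. Define $n=m+\alpha$ linear functionals on polynomials $q(y)$ by
$$\begin{aligned}
L_j(q)&=\int_0^1y^{\beta+j-1}q(y)\,\mathrm dy, &&j=1,\dots,m-1,\\
L_m(q)&=\int_0^1y^\beta f_u(y)\,q(y)\,\mathrm dy,\\
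L_{m+j}(q)&=q^{(j-1)}(z), &&j=1,\dots,\alpha.
\end{aligned}$$

*1) The c.d.f. as a determinant.* The c.d.f. is the integral of (4) over $[0,\tau]^m$. Replace each $y_i$ by $\tau y_i$, and note that
$$f_\omega(\tau y)=\tau^{m-1}f_u(y),\qquad 1-\tau y=-\tau(y-z).$$
The total power of $\tau$ that comes out is $m+m(m-1)+m\beta+m\alpha=m(\alpha+\beta+m)$. Since $\Delta(\boldsymbol y)\prod_i(y_i-z)^\alpha=\det[(y_i-z)^{\alpha+j-1}]$, identity (1) gives
$$F^{(\alpha)}_{\lambda_{\max}}(t;\omega)\doteq e^{-\omega}\tau^{m(\alpha+\beta+m)}\det\boldsymbol H,\qquad \boldsymbol H=\left[L_j\big((y-z)^{\alpha+i-1}\big)\right]_{i,j=1,\dots,m}.\tag{11}$$

*2) The change of basis.* Apply all $n$ functionals to the two bases $(y-z)^\ell$ and $Q_\ell(y)$. With rows $\ell=0,\dots,n-1$ and columns $j=1,\dots,n$, we obtain
$$\left[L_j\big((y-z)^\ell\big)\right]=\begin{pmatrix}*&\boldsymbol D\\ \boldsymbol H&\boldsymbol 0\end{pmatrix},\qquad \left[L_j(Q_\ell)\right]=\begin{pmatrix}\boldsymbol T&*\\ \boldsymbol 0&\boldsymbol C\end{pmatrix}.$$
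In the first matrix, differentiating the powers at $z$ gives the zero block and $\boldsymbol D=\operatorname{diag}(0!,\dots,(\alpha-1)!)$. In the second, (3) gives the zero block. It also shows that the $(m-1)\times(m-1)$ block $\boldsymbol T$ is triangular, with a non-zero diagonal independent of $t$ and $\omega$. The remaining block is
$$\boldsymbol C=\left[L_m(Q_{m+i-2})\;\;\;Q_{m+i-2}^{(j-2)}(z)\right]_{\substack{i=1,\dots,\alpha+1\\ j=2,\dots,\alpha+1}}.$$

The Taylor expansions of the $Q_\ell$ at $z$ relate the two bases by a triangular matrix. Its diagonal consists of the leading coefficients of the $Q_\ell$, which are non-zero and do not depend on $z$. Taking determinants therefore gives
$$\det\boldsymbol H\doteq\det\boldsymbol C.\tag{12}$$

*3) The entries.* Since $2z-1=2/t+1$, formula (2) gives $Q_{m+i-2}^{(j-2)}(z)=\Psi_{i,j}(t)$.

For the first column, integrate the uniformly convergent series (5) term by term, using (3) with $r=m+k-1$ and $\ell=m+i-2$. Only the terms $k=i-1+s$ with $s\ge0$ survive, and the numerator in (3) cancels the denominator in (5). With $b=N+i-2$ and $d=\alpha+1-i$, we get
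$$\begin{aligned}
L_m(Q_{m+i-2})&=u^{i-1}\sum_{s=0}^\infty\frac{(b+s)!}{(b+s-d)!}\,\frac{u^s}{s!}
=u^{i-1}\left.\frac{\mathrm d^d}{\mathrm d\xi^d}\left(\xi^be^{u\xi}\right)\right|_{\xi=1}\\
&=e^u\sum_{k=0}^d\binom dk\frac{b!}{(b-k)!}\,u^{\alpha-k}=e^u\,\Phi_i^{(\alpha)}(t,\omega),
\end{aligned}$$
where the second line is Leibniz's rule. Because $u-\omega=-\omega/(1+t)$, equations (11) and (12) now prove (6) with some constant $c=c(m,n,p)$ in place of $\mathcal K(\alpha,\beta,m)$.

*4) The constant.* Set $\omega=0$ and let $t\to\infty$, so that $z\to1$ and the c.d.f. tends to $1$. At $\omega=0$, the only non-zero entry of the first column is $\Phi_1^{(\alpha)}=(\beta+2m)_\alpha$. Thus
$$\frac1c=(\beta+2m)_\alpha\det\left[Q_{m+i}^{(j)}(1)\right]_{i,j=0,\dots,\alpha-1}.$$
Put $\varepsilon_\ell=\ell(\ell+\beta+1)$, so that $\varepsilon_\ell-\varepsilon_s=(\ell-s)(\ell+s+\beta+1)$. By (2), for all $\ell,j\ge0$,
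$$Q_\ell^{(j)}(1)=\binom\ell j(\ell+\beta+1)_j=\frac1{j!}\prod_{s=0}^{j-1}(\varepsilon_\ell-\varepsilon_s).$$
This is a polynomial in $\varepsilon_\ell$ of degree $j$ with leading coefficient $1/j!$. The last determinant therefore reduces to a Vandermonde determinant and equals
$$\prod_{j=0}^{\alpha-1}\frac1{j!}\prod_{i=0}^{j-1}(\varepsilon_{m+j}-\varepsilon_{m+i})=\prod_{j=0}^{\alpha-1}\frac{(\beta+2m+2j)!}{(\beta+2m+j)!}.$$
Multiplying by $(\beta+2m)_\alpha=\prod_{j=0}^{\alpha-1}(\beta+2m+j)$ gives $1/\mathcal K(\alpha,\beta,m)$. Hence $c=\mathcal K(\alpha,\beta,m)$. ∎
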